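# The Price of Fixed Labels in Conformal Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence sets for cluster labels can be judged only after the reported labels are aligned with the latent ones. The coverage bound of Nath, Hur and Allen for weighted conformal clustering loses an estimation error, computed under an alignment that may depend on the true distribution but not on the data. We determine how small this error can be made for equal-weight mixtures of $K\ge2$ spherical Gaussians in $\mathbb R^p$, $p\ge2$, with known variance and separated centers in a large ball. At low noise, no estimator makes it uniformly small at any sample size. As the sample grows and then the noise vanishes, its minimax value tends to $1-N/K$. Here $N$ is within absolute constant factors of $K/p+\kappa(K)$, and $\kappa(K)$ is the least digit sum of $K$ in a prime base. In this limit, random guessing is minimax exactly when $K$ is a prime power and $p\ge K$. In the same limit, the smallest confidence sets that are uniformly valid under such an alignment have worst-case size of order $\min(K,p)$ at each fixed level. For odd prime powers $K\ge p$, this size tends to exactly $p+1-p/K$ as the level tends to one. Data-dependent alignment removes the obstruction, but not for deterministic procedures that are sufficiently stable.

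## 1 Introduction

Conformal clustering attaches to each point a set of plausible cluster labels. Hur, Nath and Allen [6] introduced the framework and bounded its undercoverage by an estimation term and a stability term. Nath, Hur and Allen [10] removed the stability term through weighting and augmented calibration. Their remaining loss is the expected total variation error of an estimated label law, minimized over relabelings of the truth. For a fixed regular mixture this error can be made to vanish. One might therefore expect a good estimator to give a uniform guarantee, at least for well-separated Gaussian clusters.

We show that no estimator does so. The relabeling in [10] is chosen before averaging over the training sample, so the estimator must give the clusters the same names from one sample to the next. In dimension two or more, the centers can trade places along a continuous path without ever coming close. Somewhere on such a path the estimator must hesitate between namings. Our question is how many clusters can be forced to hesitate at once.

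Label switching and the drawbacks of ordering constraints are well known [7, 13]. So is the impossibility of ordering a point set continuously [16, 5]. Dym, Lawrence and Siegel [5] also bound the number of permutations needed by a continuous weighted ordering. These results do not give the fraction of points that can be named correctly, or the number of labels each point needs.

We borrow several tools. Applying a topological theorem to the output law of a learner is an idea from the study of replicability [4]. Our lower bounds use the Borsuk–Ulam theorem for configuration spaces [14, 8, 3], where digit sums already occur in the work of Vassiliev [14]. For $K$ not a prime power, equivariant maps that avoid complete coincidence were constructed in [1, 2]. We obtain maps with many distinct values by adapting Oliver's method [11].

**Our Contribution.** We make three contributions, all for the Gaussian model of Section 2.1. First, we find the best accuracy attainable in the bound of [10], up to absolute constants, for all $K,p\ge2$ in the large-sample, low-noise limit. Second, we prove finite-sample lower bounds on the size of every confidence set that is valid under a fixed alignment, conformal or not. They are sharp in order, and sharp in the constant in several regimes. Finally, we show how to repair the bound of [10], and why the repair does not help very stable deterministic procedures.

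## 2 Fixed Labels: Limits on Coverage Guarantees

### 2.1 Problem Formulation

We observe $\mathcal D=(X_1,\dots,X_n)$, the covariates of i.i.d. draws from a law $P^*$ on $\mathbb R^p\times[K]$. Let $(X,Y^*)\sim P^*$ be an independent test point, and let $\mathcal S_K$ be the symmetric group. The *oracle alignment* $\hat\sigma_o^*$ of a confidence set $\hat{\mathcal C}$ maximizes $\mathbb P(\sigma(Y^*)\in\hat{\mathcal C}(X)\mid\hat{\mathcal C})$ over $\sigma\in\mathcal S_K$.

For the weighted conformal set built from an estimated label law $\hat P$, Theorem 2 of [10] and the last display of its proof state that

$$
\mathbb P\big(\hat\sigma_o^*(Y^*)\in\hat{\mathcal C}(X)\big)\ \ge\ \max_{\sigma}\mathbb P\big(\sigma(Y^*)\in\hat{\mathcal C}(X)\big)\ \ge\ 1-\alpha-\operatorname{err}(\hat P,P^*),\tag{1}
$$

where

$$
\operatorname{err}(\hat P,P^*)=\min_{\sigma}\ \mathbb E_{tr}\,\mathbb E_X\, d_{\rm TV}\big(\hat P(\cdot\mid X),\ \sigma\circ P^*(\cdot\mid X)\big)
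$$

and $\mathbb E_{tr}$ averages over the training of $\hat P$.

Throughout, $K,p\ge2$, and the noise level $\tau>0$ is known. Under $P_\theta$, the label $Y^*$ is uniform on $[K]$, and $X\mid Y^*=k\sim\mathcal N(\theta_k,\tau^2I_p)$. The centers range over

$$
\Theta=\Big\{\theta\in(\mathbb R^p)^K:\ \min_{j\ne k}\|\theta_j-\theta_k\|\ge1,\ \ \max_k\|\theta_k\|\le R\Big\}.
$$

The radius $R$ is any number at least $R_0(K,p)$, a constant specified in Appendix A.1. We measure the overlap of the clusters by

$$
\gamma=Ke^{-1/(8\tau^2)}.
$$

A union bound shows that the Bayes error is less than $\gamma/2$.

**Definition 1.** A confidence set is *valid with fixed labels* at level $1-\alpha$ if $\max_\sigma\mathbb P_\theta(\sigma(Y^*)\in\hat{\mathcal C}(X))\ge1-\alpha$ for every $\theta\in\Theta$. Define

$$
\mathcal E_n=\inf_{\hat P}\sup_{\theta\in\Theta}\operatorname{err}(\hat P,P_\theta),\qquad
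\mathcal L_n(\alpha)=\inf_{\hat{\mathcal C}}\sup_{\theta\in\Theta}\mathbb E_\theta|\hat{\mathcal C}(X)|,
$$

where the second infimum is over sets that are valid with fixed labels. Both infima allow arbitrary randomized procedures using all $n$ observations.

The permutation in Definition 1 may depend on $\theta$ in any way. The definition thus covers every convention for naming the population clusters, including lexicographic ordering of the centers.

### 2.2 Prelude: From Estimators to Equivariant Maps

Write $\hat g(x)\in[0,1]^K$ for either the vector $\hat P(\cdot\mid x)$ or the indicator vector of $\hat{\mathcal C}(x)$. Its *confusion matrix* is

$$
B_{ky}(\theta)=\mathbb E_\theta[\hat g_y(X)\mid Y^*=k].
$$

The law of $(\mathcal D,X)$ given $Y^*=k$ is continuous in $\theta$ in total variation. Hence $B$ is continuous, even if the algorithm is not. The law of $\mathcal D$ is unchanged when the centers are permuted. Hence $B$ is *equivariant*: permuting the centers permutes the rows of $B$ in the same way.

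Let $M(B)=\max_\sigma\sum_kB_{k\sigma(k)}$, and let $\|B\|_1$ be the sum of the entries. Then

$$
\max_\sigma\mathbb E_\theta\,\hat g_{\sigma(Y^*)}(X)=\frac{M(B(\theta))}{K},\qquad
\mathbb E_\theta\|\hat g(X)\|_1=\frac{\|B(\theta)\|_1}{K}.\tag{2}
$$

For example, take $K=p=2$ and rotate two opposite centers through half a turn. The centers trade places, so $B_{11}-B_{21}$ changes sign and vanishes somewhere. For an estimator $\hat P$, the two rows agree at that point. Then $M(B)=1$, as for random guessing.

**Definition 2.** Let $F$ be the space of ordered $K$-tuples of distinct points of $\mathbb R^p$. The *naming number* is

$$
N=N(K,p)=\sup_B\ \inf_{\theta\in F}M(B(\theta)),
$$

where $B$ ranges over continuous equivariant maps from $F$ to the row-stochastic $K\times K$ matrices.

Averaging over permutations shows that $1\le N\le K$. The next theorem identifies $N/K$ as the best worst-case accuracy.

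**Theorem 1 (Minimax value of the coverage loss).** *For every $n$ and $\tau$,*

$$
\mathcal E_n\ge1-\frac NK-\gamma,\qquad\text{while}\qquad \lim_{n\to\infty}\mathcal E_n\le1-\frac NK+\gamma .
$$

The proofs of all theorems are in Appendix B.

**Remark 1.** The lower bound also applies to half the in-sample $\ell_1$ error $\mathsf E_n$ of [6], even after the best fixed relabeling. To see this, insert $x$ at a uniformly random position among $n-1$ observations and return its soft label. This estimator has expected total variation error $\mathsf E_n/2$.

### 2.3 How Many Clusters Can Be Named

Let $s_q(K)$ be the sum of the base-$q$ digits of $K$, and put

$$
\kappa=\kappa(K)=\min_{q\text{ prime}}s_q(K),\qquad \lambda=p+1-\frac pK .
$$

**Theorem 2 (The naming number).** *Let $K,p\ge2$.*

*(a) We have*
$$
\max\Big\{\frac K\lambda,\ \kappa-2,\ 1\Big\}\ \le\ N\ \le\ \min\Big\{\frac{2K}p+\kappa,\ \frac{3K}4\Big\}.
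$$
*In particular, $\frac29(K/p+\kappa)\le N\le2(K/p+\kappa)$. If $p\ge K$, then $\kappa-2\le N\le\kappa$.*

*(b) If $K$ is a prime power and $K>(p-1)^2$, then $K/(p+1)<N\le K/p$. For fixed $p$ and $K\to\infty$ through all integers, $N\le K/p+o(K)$.*

*(c) $N=1$ if and only if $K$ is a prime power and $p\ge K$.*

Thus the worst-case loss in (1) is always at least $1/4-\gamma$. If $K$ is a prime power and $p\ge K$, it is at least $1-1/K-\gamma$. In that case no amount of data improves by more than $\gamma$ on the estimator that always returns the uniform distribution.

**Remark 2.** We have $\kappa\le\log_2(K+1)$, but $\kappa$ cannot be replaced by a constant. Fix $m$ and count the integers $K\le x$ with $\kappa(K)\le m$. Each prime $q\le\sqrt x$ accounts for at most $(2+\log_2x)^m$ of them. For $q>\sqrt x$ they have the form $aq+b$ with $a,b\le m$, which gives $O(m^2x/\log x)$ in total. So $\kappa(K)>m$ for a set of $K$ of density one.

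### 2.4 The Size of Valid Confidence Sets

We now turn from the last term of (1) to its middle term. The following bounds apply to all procedures, including those that never estimate a label law.

**Theorem 3 (Size with fixed labels).** *The following hold for every $n$, $\tau$ and $\alpha\in(0,1)$.*

*(a) For all $K,p\ge2$, $\ \mathcal L_n(\alpha)\ge\frac18(1-\alpha)^2\min(K,p)$.*

*(b) If $K$ is a prime power and either $K\le p$ or $K>(p-1)^2$, then $\mathcal L_n(\alpha)\ge(1-\alpha)\min(K,p)$.*

*(c) If $K\ge p$ is a prime power, and $K$ is odd or $p$ is even, then $\mathcal L_n(\alpha)\ge\lambda-2K\alpha$.*

*Conversely, for all $K,p\ge2$ we have $\mathcal L_n(\alpha)\le(1-\alpha)K$ and, if $\gamma\le\alpha$,*

$$
\lim_{n\to\infty}\mathcal L_n(\alpha)\le\frac{1-\alpha}{1-\gamma}\,(\lambda+K\gamma).
$$

For prime powers $K\le p$, the theorem gives $\mathcal L_n(\alpha)=(1-\alpha)K$ exactly. It is then optimal to ignore the data and keep each label with probability $1-\alpha$. Under the conditions of (c), the optimal size tends to $p+1-p/K$ as $n\to\infty$, $\tau\to0$ and $\alpha\to0$, in this order.

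The nontrivial upper bounds in Theorems 1 and 3 come from one construction.

> **Algorithm 1 (Clustering with fixed labels).**
> **Require:** the sample, a test point $x$, and a continuous equivariant row-stochastic map $B^0$ on $F$.
> 1. Estimate the centers by $\hat\theta\in\Theta$, listed in any order.
> 2. Find the index $\hat k(x)$ of the estimated center nearest to $x$.
> 3. Return row $\hat k(x)$ of $B^0(\hat\theta)$ as $\hat P(\cdot\mid x)$, and its support as $\hat{\mathcal C}(x)$.

### 2.5 Data-Dependent Alignment and Its Limitations

The oracle alignment may depend on the data, and (1) does not use this freedom. Moving the minimum inside the expectation gives

$$
\operatorname{err}^\circ(\hat P,P^*)=\mathbb E_{tr}\min_\sigma\mathbb E_X\,d_{\rm TV}\big(\hat P(\cdot\mid X),\ \sigma\circ P^*(\cdot\mid X)\big).
$$

For a rule $\hat g$ that is a deterministic function of the sample, define its instability by

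$$
\beta=\sup_{\theta\in\Theta}\ \frac12\sum_{i=1}^n\mathbb E_\theta\big\|\hat g(X)-\hat g^{(i)}(X)\big\|_2^2,
$$

where $\hat g^{(i)}$ is refitted with $X_i$ replaced by an independent copy.

**Theorem 4 (Oracle alignment).**

*(a) Suppose that, given the training split, $\hat{\mathcal C}(X)$ covers a fresh label drawn from $\hat P(\cdot\mid X)$ with probability at least $1-\alpha$. Then its oracle-aligned coverage is at least $1-\alpha-\operatorname{err}^\circ(\hat P,P^*)$. Moreover, some estimator has $\sup_{\theta\in\Theta}\operatorname{err}^\circ(\hat P,P_\theta)\to0$.*

*(b) Every deterministic estimator with instability $\beta$ has $\sup_{\theta\in\Theta}\operatorname{err}^\circ(\hat P,P_\theta)\ge1-N/K-\gamma-\sqrt\beta$.*

*(c) Suppose a deterministic confidence set has oracle-aligned coverage at least $1-\alpha$ throughout $\Theta$, and instability $\beta<(1-\alpha)^2$. Then its worst-case expected size obeys the lower bounds of Theorem 3 with $\alpha+\sqrt\beta$ in place of $\alpha$.*

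The hypothesis of (a) is the intermediate conclusion in the proof of Theorem 2 of [10], so (a) repairs that bound. Part (b) shows why it matters that the bound has no stability term. At low noise, a deterministic estimator whose root mean square replace-one change is uniformly $o(n^{-1/2})$ cannot be uniformly consistent, even under data-dependent alignment.

## 3 Examples

We evaluate the bounds at the three pairs $(K,p)$ of the Gaussian simulations and the MNIST representation in [10]. The entries are minimax values over $\Theta$ as $n\to\infty$ and then $\tau\to0$. They do not describe the particular data used there.

| $(K,p)$ | Loss in (1) | Size with fixed labels, $\alpha=0.1$ |
|---|---|---|
| $(5,2)$ | between $1/2$ and $8/13$ | between $1.8$ and $2.34$ |
| $(5,50)$ | $4/5$ | $4.5$ |
| $(10,10)$ | between $4/5$ and $9/10$ | between $7.2$ and $9$ |

The value $7.2$ is derived at the end of Appendix B.3, and the other entries follow from Theorems 1–3. In the same limit, singleton sets are valid under oracle alignment.

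## 4 Discussion

On well-separated Gaussian mixtures, no choice of estimator turns (1) into a uniform guarantee at the nominal level. Any procedure that achieves such a guarantee with fixed labels needs sets of order $\min(K,p)$. These are worst-case statements, and the unfavorable centers depend on the procedure and on $n$. They are compatible with the pointwise asymptotics of [6, 10], and they do not imply that weighted conformal clustering undercovers under oracle alignment.

Some constants remain open. For fixed $p$ and large $K$, we locate $K/N$ only between $p-o(1)$ and $p+1$. For $p\ge K$, we determine $N$ only to within two in general. The maps used in Algorithm 1 come from existence arguments, and we make no claim that they can be computed efficiently.

## References

[1] S. Avvakumov, R. Karasev and A. Skopenkov. Stronger counterexamples to the topological Tverberg conjecture. *Combinatorica* 43, 2023.

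[2] S. Avvakumov and S. Kudrya. Vanishing of all equivariant obstructions and the mapping degree. *Discrete Comput. Geom.* 66, 2021.

[3] P. Blagojević and G. Ziegler. Convex equipartitions via equivariant obstruction theory. *Israel J. Math.* 200, 2014. Numbering follows arXiv:1202.5504.

[4] Z. Chase, B. Chornomaz, S. Moran and A. Yehudayoff. Local Borsuk–Ulam, stability, and replicability. *STOC*, 2024.

[5] N. Dym, H. Lawrence and J. Siegel. Equivariant frames and the impossibility of continuous canonicalization. *ICML*, 2024.

[6] Y. Hur, A. Nath and G. Allen. Inference for clustering: conformal sets for cluster labels. arXiv:2604.03488, 2026.

[7] A. Jasra, C. Holmes and D. Stephens. Markov chain Monte Carlo methods and the label switching problem in Bayesian mixture modeling. *Statist. Sci.* 20, 2005.

[8] R. Karasev, A. Hubard and B. Aronov. Convex equipartitions: the spicy chicken theorem. *Geom. Dedicata* 170, 2014.

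[9] M. Marcus and R. Ree. Diagonals of doubly stochastic matrices. *Quart. J. Math.* 10, 1959.

[10] A. Nath, Y. Hur and G. Allen. Weighted conformal clustering. arXiv:2606.00436, 2026.

[11] R. Oliver. Fixed-point sets of group actions on finite acyclic complexes. *Comment. Math. Helv.* 50, 1975.

[12] J.-P. Serre. *Local Fields*. Springer, 1979.

[13] M. Stephens. Dealing with label switching in mixture models. *J. R. Stat. Soc. B* 62, 2000.

[14] V. Vassiliev. Braid group cohomologies and algorithm complexity. *Funct. Anal. Appl.* 22, 1988.

[15] S. Yakowitz and J. Spragins. On the identifiability of finite mixtures. *Ann. Math. Statist.* 39, 1968.

[16] Y. Zhang, J. Hare and A. Prügel-Bennett. FSPool: learning set representations with featurewise sort pooling. *ICLR*, 2020.

## Appendix A. Theory of Equivariant Maps

All maps in this appendix are continuous. We use the standard extension principle for a finite group $G$. A $G$-CW complex maps equivariantly to a $G$-space $T$ provided that, for each $j$-cell with stabilizer $H$, the fixed set $T^H$ is nonempty and $(j-1)$-connected.

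### A.1 Configuration Spaces

We need two results of Blagojević and Ziegler [3, Theorem 3.13 and Corollary 4.5]. Let $m,p\ge2$, and let $V_m=\{v\in(\mathbb R^{p-1})^m:\sum_kv_k=0\}$.

1. The space of $m$ distinct ordered points in $\mathbb R^p$ has an $\mathcal S_m$-equivariant deformation retract $\mathcal F_m$. It is a finite free complex of dimension $(m-1)(p-1)$.
2. Let $m$ be a power of a prime $q$. The top equivariant cohomology group of $\mathcal F_m$, with integer coefficients twisted by the orientation of $V_m$, is $\mathbb Z/q$. It is generated by the primary obstruction to an equivariant map $\mathcal F_m\to V_m\setminus\{0\}$, that is, by the twisted Euler class.

Since $\mathcal F_K$ is compact, some dilate of it lies in $\Theta$ for all $R\ge R_0(K,p)$. This defines $R_0$ and gives an equivariant map $\rho:F\to\Theta$.

**Lemma 1.** *Partition $[K]$ into blocks whose sizes are powers of one prime $q$, allowing size one. For every equivariant $f=(f_1,\dots,f_K):F\to(\mathbb R^{p-1})^K$, there is a $\theta$ at which $k\mapsto f_k(\theta)$ is constant on each block.*

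*Proof.* Give the blocks disjoint open balls, each identified with $\mathbb R^p$, and fix the point of each singleton block. Let $m_1,m_2,\dots$ be the other block sizes. We obtain an embedding of $\prod_b\mathcal F_{m_b}$ in $F$ that is equivariant under $\prod_b\mathcal S_{m_b}$. Subtracting block means from $f$ gives an equivariant map from this product to $\bigoplus_bV_{m_b}$.

The Euler class of the product bundle is, up to sign, the cross product of the Euler classes. The equivariant cochain complex of the product is the tensor product of those of the factors. By right exactness, its top cohomology is $\bigotimes_b\mathbb Z/q=\mathbb Z/q$, and the cross product generates it. The Euler class is therefore nonzero, so the map has a zero. ∎

### A.2 Technical Lemmas

Write $\langle B,Q\rangle=\sum_{k,y}B_{ky}Q_{ky}$. The first step replaces an arbitrary confusion matrix by a doubly stochastic witness.

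**Lemma 2.** *For every equivariant $B:F\to\mathbb R^{K\times K}$ and $\eta>0$, there is an equivariant doubly stochastic map $Q$ with $\langle B,Q\rangle\ge M(B)-\eta$ everywhere.*

*Proof.* Average the permutation matrices $\Pi$ with weights proportional to $\exp(t\langle B,\Pi\rangle)$, where $t>0$. The result $Q$ is continuous and equivariant. The weights have entropy at most $\log K!$, so
$$
t\langle B,Q\rangle\ \ge\ \log\sum_\Pi e^{t\langle B,\Pi\rangle}-\log K!\ \ge\ tM(B)-\log K!.
$$
Take $t$ large. ∎

Every such witness is spread out at some configuration.

**Lemma 3.** *Let $Q$ be an equivariant doubly stochastic map on $F$.*

*(a) Take blocks as in Lemma 1, and let $m(k)$ be the size of the block containing $k$. At some $\theta$, all entries satisfy $Q_{ky}\le\max\{2/p,1/m(k)\}$. If $p\ge K$, the bound improves to $1/m(k)$.*

*(b) Let $2\le h\le p$ be an integer, and let $r\le K$ be a prime power with $r>(h-1)\lceil K/h\rceil$. At some $\theta$, $Q_{ky}\le1/h$ for all $k\le r$ and all $y$.*

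*(c) Assume the conditions of Theorem 3(c). At some $\theta$, every $B\in[0,1]^{K\times K}$ satisfies*
$$
\|B\|_1\ge K\lambda-2K\big(K-\langle B,Q\rangle\big).
$$

*Proof.* For an integer $h\ge1$, put $E_{ky}=(Q_{ky}-1/h)_+$. Each row and each column of $E$ has at most $h-1$ positive entries.

(a) Take $h=\lceil p/2\rceil$, and apply Lemma 1 to $f_k=(\sum_yy^jE_{ky})_{j=0}^{p-2}$. The difference of two rows of $E$ has at most $2(h-1)\le p-1$ nonzero entries. Any $p-1$ or fewer columns of the Vandermonde matrix $(y^j)$ are independent. Hence rows of $E$ in the same block are equal.

If $Q_{ky}>1/h$, all $m(k)$ rows of the block therefore have this same entry in column $y$. The column sums to one, so $Q_{ky}\le1/m(k)$. Otherwise $Q_{ky}\le1/h\le2/p$.

If $p\ge K$, apply Lemma 1 to the first $K-1$ entries of each row of $Q$, padded with zeros. Then rows of $Q$ in the same block are equal, and $Q_{ky}\le1/m(k)$.

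(b) Split the columns into groups $L_1,\dots,L_h$ of size at most $\lceil K/h\rceil$, and let $a_{kj}=\sum_{y\in L_j}E_{ky}$. Apply Lemma 1 to $f_k=(a_{kj}-a_{kh})_{j<h}$, padded with zeros, using the block $[r]$ and singletons.

A row of $E$ is positive in at most $h-1$ groups, so $\min_ja_{kj}=0$. Thus $f_k$ determines $(a_{kj})_j$, and these vectors agree for all $k\le r$. Each group contains fewer than $r$ positive entries, so for each $j$ some $k\le r$ has $a_{kj}=0$. Hence the first $r$ rows of $E$ vanish.

(c) Write $K=K_1+\dots+K_p$ with each $K_j$ positive and coprime to $K$. One may take $(1,\dots,1,K-p+1)$ unless the prime $q$ dividing $K$ also divides $K-p+1$. In that case our assumptions make $q$ odd, and $(1,\dots,1,2,K-p)$ works.

Split the columns into groups $L_j$ of sizes $K_j$. Apply Lemma 1, with a single block, to the row sums of $Q$ over the first $p-1$ groups. Since $Q$ is doubly stochastic, every row then has mass $K_j/K$ in $L_j$, for each $j\le p$.

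Let $S$ be any set of entries, and let $w_j$ be the mass of $Q$ on $([K]\times L_j)\setminus S$. View $S\cap([K]\times L_j)$ as a bipartite graph on $K+K_j$ vertices. If it has $c_j$ components, it has at least $K+K_j-c_j$ edges.

Suppose $c_j\ge2$. A component with $a$ rows and $b$ columns has $(a,b)\notin\{(0,0),(K,K_j)\}$. By coprimality, its row mass $aK_j/K$ and its column mass $b$ differ by at least $1/K$. This difference is at most the mass on entries with exactly one endpoint in the component. Such entries lie outside $S$, and each is counted by two components. Hence $c_j\le2Kw_j$.

In all cases $c_j\le1+2Kw_j$. Summing over $j$ gives
$$
|S|\ \ge\ pK+K-p-2K\sum_{(k,y)\notin S}Q_{ky}.
$$
Apply this to $S=\{(k,y):B_{ky}>t\}$ and integrate over $t\in[0,1]$. ∎

The last two lemmas provide the constructions.

**Lemma 4.** *There is an equivariant doubly stochastic map $Q$ on $F$ with at most $K\lambda$ positive entries at every point. It satisfies $M(Q)\ge K/\lambda$.*

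*Proof.* Let $D=(K-1)(p-1)$. The $D$-skeleton of the polytope of doubly stochastic matrices is $(D-1)$-connected and invariant under row permutations. So $\mathcal F_K$, and hence $F$, maps to it equivariantly.

The row and column constraints have rank at most $2K-1$. If $Q$ has $e$ positive entries, the smallest face containing it therefore has dimension at least $e-(2K-1)$. Thus $e\le D+2K-1=K\lambda$.

By Birkhoff's theorem, $Q$ is an average of permutation matrices, which gives the inequality $M(Q)\ge\langle Q,Q\rangle$ of [9]. By Cauchy–Schwarz, $\langle Q,Q\rangle\ge K^2/e\ge K/\lambda$. ∎

Let $G=\mathcal S_K$. For a partition $\pi$ of $[K]$ with $|\pi|$ blocks, let $G_\pi$ be the subgroup preserving each block. Call $\pi$ a *$q$-partition* if all its block sizes are powers of the prime $q$. Merging $q$ equal blocks for as long as possible shows that $|\pi|\ge s_q(K)\ge\kappa$. Only the partition into singletons is a $q$-partition for more than one prime.

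**Lemma 5.** *Let $T$ be a $G$-space. Suppose $T^{G_\pi}$ is nonempty and $(|\pi|-\kappa+1)$-connected for every prime $q$ and every $q$-partition $\pi$. Then there is an equivariant map $F\to T$.*

*Proof.* We build a contractible $G$-CW complex $Z$, possibly infinite. Each cell will have stabilizer $G_\pi$ for one of these partitions $\pi$, and dimension at most $|\pi|-\kappa+2$. The extension principle then gives equivariant maps $F\to\mathcal F_K\to Z\to T$.

Start from $Z=\varnothing$. Treat one partition from each $G$-orbit of the partitions in the statement, in order of nondecreasing $|\pi|$. At the step for $\pi$, we attach cells of orbit type $G/G_\pi$ until $Z^{G_\pi}$ is $\Lambda$-acyclic, meaning nonempty with zero reduced homology over $\Lambda$. Here $\Lambda=\mathbb Z$ for the partition into singletons, and $\Lambda=\mathbb F_q$ for any other $q$-partition. The step changes $Z^{G_{\pi'}}$ only if $\pi'$ refines a translate of $\pi$, so it preserves the results of earlier steps.

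*Concentrating the homology.* Let $W=N_G(G_\pi)/G_\pi$, the group of size-preserving permutations of the blocks. Attaching a cell of type $G/G_\pi$ to $Z$ attaches a free $W$-orbit of cells to $U=Z^{G_\pi}$.

Put $d=|\pi|-\kappa+1\ge1$. The cells already in $U$ come from strictly coarser partitions, so they have dimension at most $d$. Attach free $W$-orbits of cells of dimension at most $d$ to make $U$ nonempty and $(d-1)$-connected. Its only reduced homology is then $A=\tilde H_d(U;\Lambda)$.

*The module $A$ is projective over $\Lambda W$.* Let $q$ be a prime for which $\pi$ is a $q$-partition, and let $P$ be a Sylow $q$-subgroup of $W$. We first show that $\tilde H_d(U;\mathbb F_q)$ is projective over $\mathbb F_qP$. This is clear if $P$ is trivial.

Otherwise, let $H$ be a nontrivial subgroup of $P$. Merging the blocks of $\pi$ along the orbits of $H$ gives a strictly coarser $q$-partition $\pi'$. Every stabilizer in $Z$ is the subgroup of some partition, so $U^H=Z^{G_{\pi'}}$. This set is $\mathbb F_q$-acyclic by induction.

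The sets $U^H$ with $H$ nontrivial are closed under intersection. By Mayer–Vietoris, their union $U'$ is $\mathbb F_q$-acyclic. We therefore have an exact sequence
$$
0\to\tilde H_d(U;\mathbb F_q)\to C_d(U,U';\mathbb F_q)\to\cdots\to C_0(U,U';\mathbb F_q)\to0 .
$$
The group $P$ acts freely outside $U'$, so the chain modules are free over $\mathbb F_qP$. The sequence splits from the right, and its first term is projective.

If $\Lambda=\mathbb F_q$, projectivity over a Sylow subgroup implies projectivity over $W$. If $\Lambda=\mathbb Z$, then $A$ is free abelian, and the argument applies to $A/qA=\tilde H_d(U;\mathbb F_q)$ for every prime $q$. We now use the Nakayama–Rim criterion [12, Chapter IX]: a $\mathbb Z$-free $\mathbb ZW$-module, not necessarily finitely generated, is projective if its reduction modulo each prime $q$ is projective over a Sylow $q$-subgroup.

*Killing the homology.* By the Eilenberg swindle, there is a free $\Lambda W$-module $A'$ such that $A\oplus A'$ is free. Attach free orbits of $d$-cells along constant maps, so that $\tilde H_d(U;\Lambda)$ becomes $A\oplus A'$. Since $U$ is still $(d-1)$-connected, the Hurewicz theorem represents every class by a map $S^d\to U$. Attach free orbits of $(d+1)$-cells along representatives of a basis. Now $U$ is $\Lambda$-acyclic and has dimension at most $d+1$, which completes the step.

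The last step treats the partition into singletons, for which $U=Z$ and $d=K-\kappa+1\ge2$. Thus $Z$ is simply connected and acyclic over $\mathbb Z$, hence contractible. ∎

## Appendix B. Proofs

Both $\mathcal E_n$ and $\mathcal L_n(\alpha)$ are nonincreasing in $n$, since observations can be discarded. Their limits therefore exist.

### B.1 Proof of Theorem 1

For $a,b\in[0,1]$ we have $ab\le\min(a,b)\le ab+b(1-b)$. Summing over coordinates, probability vectors $a,b$ satisfy

$$
\langle a,b\rangle\ \le\ 1-d_{\rm TV}(a,b)\ \le\ \langle a,b\rangle+2\big(1-\max_yb_y\big).\tag{3}
$$

Take $a=\hat P(\cdot\mid X)$ and $b=\sigma\circ P_\theta(\cdot\mid X)$. The last term has expectation twice the Bayes error. By (2),

$$
1-\frac{M(B(\theta))}K-\gamma\ \le\ \operatorname{err}(\hat P,P_\theta)\ \le\ 1-\frac{M(B(\theta))}K.\tag{4}
$$

The map $B\circ\rho$ is admissible in Definition 2, so $\inf_\Theta M(B)\le N$. This proves the lower bound.

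For the upper bound, choose $\hat\theta$ from a finite $1/n$-net of $\Theta$ to minimize the supremum distance between the mixture and empirical distribution functions. Gaussian mixtures are identifiable [15], and $\Theta$ is compact. The uniform Glivenko–Cantelli theorem therefore gives $\hat\theta\to\theta$ up to order, in probability and uniformly over $\Theta$.

By equivariance, the output of Algorithm 1 does not depend on the order of $\hat\theta$, apart from ties of probability zero. In the analysis we may thus use the order closest to $\theta$. The error probability under $P_\theta$ of the nearest-center rule with centers $\theta'$ is continuous in $(\theta',\theta)\in\Theta^2$, and it equals the Bayes error on the diagonal. Hence

$$
\sup_{\theta\in\Theta}\mathbb P_\theta\big(\hat k(X)\ne Y^*\big)\le\gamma/2+o(1).\tag{5}
$$

Choose $B^0$ with $M(B^0)\ge N-\eta$ everywhere. By (5) and uniform continuity of $B^0$ on $\Theta$, the confusion matrix of Algorithm 1 satisfies $M(B)/K\ge(N-\eta)/K-\gamma/2-o(1)$ uniformly. Apply (4) and let $\eta\downarrow0$. ∎

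### B.2 Proof of Theorem 2

*Upper bounds.* Let $B$ be admissible in Definition 2, and take $Q$ from Lemma 2. Since $B$ is row-stochastic,
$$
M(B)-\eta\ \le\ \langle B,Q\rangle\ \le\ \sum_k\max_yQ_{ky}.
$$
We evaluate the right side at the points given by Lemma 3 and let $\eta\downarrow0$.

The base-$q$ expansion attaining $\kappa$ gives a $q$-partition with $\sum_k1/m(k)=\kappa$. Lemma 3(a) yields $N\le2K/p+\kappa$, and $N\le\kappa$ when $p\ge K$.

Lemma 3(b) yields $N\le r/h+K-r$. We use this in three ways.

- Take $h=2$. Bertrand's postulate gives a prime $r$ with $\lceil K/2\rceil<r\le K$, so $N\le3K/4$.
- If $K>(p-1)^2$, then $(p-1)\lceil K/p\rceil\le(p-1)(K+p-1)/p<K$. For a prime power $K$, take $r=K$ and $h=p$ to obtain $N\le K/p$.
- For fixed $p$, take $h=p$ and let $r$ be the largest prime at most $K$. The prime number theorem gives $r=K-o(K)$, so the lemma applies for large $K$ and $N\le K/p+o(K)$.

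*Lower bounds.* Lemma 4 gives $N\ge K/\lambda>K/(p+1)$. To prove $N\ge\kappa-2$, we may assume that $m=\kappa-2\ge2$.

Let $T\subset\mathbb R^K$ consist of the vectors with at least $m$ distinct coordinates. Then $T^{G_\pi}$ is $\mathbb R^{|\pi|}$ minus finitely many subspaces of codimension $|\pi|-\kappa+3$. By general position it is $(|\pi|-\kappa+1)$-connected. Lemma 5 gives an equivariant map $z:F\to T$.

Let $\delta>0$ be the $(m-1)$-th largest gap between consecutive order statistics of $z$. Take independent $\xi_1,\dots,\xi_K$ uniform on $[0,1]$. Let $B_{ky}$ be the probability that $z_k+\delta\xi_k$ has rank $y$ among the $K$ perturbed values. This map is continuous, equivariant and doubly stochastic.

At least $m-1$ gaps are almost surely not crossed. After its rows are reordered, $B$ is therefore block diagonal with $m$ doubly stochastic blocks. Each block contributes at least one to $M(B)$, so $N\ge m$. The constant $2/9$ in (a) follows from $K/p\le\frac32N$ and $\kappa\le3N$.

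*Part (c).* If $K$ is a prime power and $p\ge K$, then $N\le\kappa=1$. If $p<K$, then $K-\lambda=(K-p)(K-1)/K>0$, so $N\ge K/\lambda>1$.

Finally, suppose $K$ is not a prime power, so that $K\ge6$ and $\kappa\ge2$. This case can also be deduced from [1]. Let $T$ consist of the strictly positive row-stochastic matrices whose rows are not all equal. Then $T^{G_\pi}$ is a relatively open convex set minus an affine subspace of codimension $(|\pi|-1)(K-1)$. Since $|\pi|\ge2$, its connectivity is at least $5(|\pi|-1)-2\ge|\pi|-\kappa+1$. Lemma 5 gives an equivariant map $B:F\to T$ that factors through the compact set $\mathcal F_K$.

If a row-stochastic matrix has $M(B)=1$, all its permutation sums equal their average. Comparing permutations that differ by a transposition shows that any two rows differ by a constant, and hence are equal. So $M>1$ on $T$, and compactness gives $N>1$. ∎

### B.3 Proof of Theorem 3

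*Lower bounds.* Let $\hat{\mathcal C}$ be valid with fixed labels, with worst-case expected size $s$. Let $B$ be its confusion matrix composed with $\rho$, and take $Q$ from Lemma 2. The entries of $B$ lie in $[0,1]$. By (2), everywhere on $F$,

$$
\|B\|_1\le sK,\qquad\langle B,Q\rangle\ge(1-\alpha)K-\eta.\tag{6}
$$

In each part we let $\eta\downarrow0$ at the end.

(a) Use the blocks of the binary expansion of $K$, and put $u=(1-\alpha)K/4$. The block sizes are distinct powers of two, so the blocks of size at most $u$ contain at most $2u$ rows. Each row contributes at most one to $\langle B,Q\rangle$. Applying Lemma 3(a) to the other rows gives
$$
(1-\alpha)K-\eta\ \le\ 2u+sK\max\{2/p,1/u\}.
$$
Thus $s\ge\frac12(1-\alpha)\min\{p/2,u\}\ge\frac18(1-\alpha)^2\min(K,p)$.

(b) Lemma 3(b) applies with $r=K$ and $h=\min(K,p)$. With (6), it gives $(1-\alpha)K-\eta\le sK/h$.

(c) Lemma 3(c) and (6) give $sK\ge K\lambda-2K(\alpha K+\eta)$.

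*Upper bounds.* Keeping each label with probability $1-\alpha$ is valid and has expected size $(1-\alpha)K$.

For the second bound, run Algorithm 1 with the map $Q$ of Lemma 4. By Birkhoff's theorem, for each $\theta$ some $\sigma$ has $Q_{k\sigma(k)}(\theta)\ge1/K!$ for all $k$. By uniform continuity, these entries stay positive at $\hat\theta$ with probability tending to one, uniformly over $\Theta$. By (5), the coverage under this $\sigma$ is at least $1-\gamma$ for large $n$.

The label $Y^*$ is uniform and independent of $\hat\theta$. So row $Y^*$ of $Q(\hat\theta)$ has expected support size at most $\lambda$, and (5) bounds the expected set size by $\lambda+K\gamma$ for large $n$. Return this set with probability $(1-\alpha)/(1-\gamma)$, and the empty set otherwise. ∎

For the table in Section 3, take $K=p=10$, $\alpha=0.1$ and blocks of sizes $9$ and $1$. Lemma 3(a) and (6) give $9\le1+10s/9$, that is, $s\ge7.2$.

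### B.4 Proof of Theorem 4

(a) Condition on the training split, and let $\sigma$ attain the minimum inside $\operatorname{err}^\circ$. Replacing a label drawn from $\hat P(\cdot\mid X)$ by $\sigma(Y^*)$ changes the coverage by at most that minimum. The test point is independent of $(\sigma,\hat{\mathcal C})$, so the oracle alignment covers at least as often as $\sigma$ does. Averaging over the training split proves the bound.

For the second claim, take $\hat P=P_{\hat\theta}$ with $\hat\theta$ from Appendix B.1. The function $\mathbb E_\theta\, d_{\rm TV}(P_{\theta'}(\cdot\mid X),P_\theta(\cdot\mid X))$ is continuous on the compact set $\Theta^2$ and vanishes on the diagonal. Uniform consistency of $\hat\theta$ up to order gives the claim.

(b), (c) Fix $\theta$ and let $\bar g(x)=\mathbb E_\theta\,\hat g(x)$. The Efron–Stein inequality gives $\mathbb E_\theta\|\hat g(X)-\bar g(X)\|_2^2\le\beta$. For every $\sigma$, we have $\hat g_{\sigma(Y^*)}(X)\le\bar g_{\sigma(Y^*)}(X)+\|\hat g(X)-\bar g(X)\|_2$. Therefore

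$$
\mathbb E_\theta\max_\sigma\mathbb E_\theta\big[\hat g_{\sigma(Y^*)}(X)\mid\mathcal D\big]\ \le\ \frac{M(B(\theta))}K+\sqrt\beta.\tag{7}
$$

For an estimator, (3) and (7) give $\operatorname{err}^\circ\ge1-M(B(\theta))/K-\gamma-\sqrt\beta$. Since $\inf_\Theta M(B)\le N$, this proves (b). For a confidence set, the left side of (7) is its oracle-aligned coverage. The set is thus valid with fixed labels at level $1-\alpha-\sqrt\beta$, and Theorem 3 gives (c). ∎
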